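# Minimal Deterministic Automata for Fragments of LTL: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the (F,G)-fragment of LTL, acceptance of a word depends only on which pairs of a remaining obligation and a current letter recur. We show that this phenomenon decides when deterministic ω-automata with transition-based acceptance can be minimized. Call a language *k-local* if acceptance depends only on the recurring pairs of a residual and the next k letters. We minimize deterministic parity automata for 2-local languages in polynomial time. These languages include the (F,G)-fragment and all GR(1) formulae. We then classify every class of ω-regular languages that contains $(ab)^\omega$ and is closed under Boolean operations, residuals and inverse non-erasing morphisms. Parity minimization is polynomial if all languages of the class are 2-local, and NP-hard otherwise. Computing a smallest Muller or generalized Rabin automaton from a parity automaton is polynomial if all of them are 1-local, and NP-hard otherwise. Each threshold is marked by a single forbidden language.

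## 1 Introduction

Reactive synthesis and probabilistic model checking translate LTL formulae into deterministic automata, and their cost depends on the size of the result. Křetínský and Esparza [KE12] showed that for the (F,G)-fragment the automaton can be read off the logic. Its states consist of the formula that remains to be satisfied and one letter. They suggested storing several letters in order to handle X. Müller and Sickert [MS17] developed this for fairness formulae, and direct translations now cover all of LTL with doubly exponential worst-case size [EKS18].

A worst-case bound does not say whether the automaton for a given formula is larger than necessary. Minimizing deterministic parity automata (DPA) is NP-hard, both with acceptance on states [Sch10] and, as Abu Radi and Ehlers recently proved, on transitions [AE25]. Rabin [Cas22] and generalized Büchi automata [CIKMP25] are hard to minimize too. Polynomial algorithms are known for weak automata [Löd01], for DPA whose language depends only on the recurring letters [Cas22, CCFL24], and for positional Büchi and co-Büchi languages [CO24]. Other work obtains minimal forms by giving up determinism [AK22, CLW26].

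We ask which fragments admit efficient minimization of deterministic automata, and find that the answer is the number of letters that the approach of [KE12] has to store. By a *fragment* we mean a class of ω-regular languages that contains the safety language $(ab)^\omega$ and is closed under Boolean operations, residuals and inverse non-erasing morphisms. Consider

$$E_2=\{a,b\}^*(ab)^\omega,\qquad E_3=\big(\{x_1,x_2\}\,y\,\{z_1,z_2\}\big)^*\,(x_1yz_1+x_2yz_2)^\omega .$$

Our main result (Theorem 18) is the following classification. The input is a DPA, acceptance is on transitions, and the size of an automaton is its number of states.

| The fragment | Its languages | Smallest DPA | Smallest Muller or generalized Rabin automaton |
|---|---|---|---|
| omits $E_2$ | all 1-local | polynomial | polynomial |
| contains $E_2$, omits $E_3$ | all 2-local | polynomial | NP-hard |
| contains $E_3$ | not all 2-local | NP-hard | NP-hard |

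The algorithm needs no closure assumption and also works on formulae. For an (X,F,G)-formula $\varphi$ with no nested X, and with X applied only to propositions, it builds a smallest DPA in time $2^{O(|\varphi|)}m^{O(1)}$, where $m$ is the size of the result.

The construction builds on the alternating cycle decomposition of Casares, Colcombet, Fijalkow and Lehtinen [CCFL24]. The 1-local languages are those with an informative right congruence for transition-based Muller acceptance [AF18], and for them minimality follows from [CCFL24]. For 2-local languages that transformation need not be minimal. We merge its states into what is essentially a layered automaton in the sense of Casares, Löding and Walukiewicz [CLW26], and our lower bound is akin to their minimality theorem. Layered automata are alternating. Our new observation is that for 2-local languages the alternation can be resolved without adding a state.

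The two forbidden-language theorems and the matching reductions are, to our knowledge, new. The reduction in [AE25] also uses constraints across three letters. We need a different one that works inside every fragment containing $E_3$.

## 2 Linear Temporal Logic and Automata

We interpret LTL over $\Sigma^\omega$ as usual, an atomic proposition being a set of letters. When a formula is the input of an algorithm, $\Sigma=2^{Ap}$ for the propositions $Ap$ occurring in it.

Deterministic automata are complete and all their states are reachable. A *loop* is a non-empty, strongly connected set of transitions. A *Muller* automaton gives each loop a *status*, accepting or rejecting. A run has the status of the loop formed by its recurring transitions. We use three special cases.

- A *generalized Rabin* condition is a disjunction of conditions "visit $F$ finitely often and each of $I_1,\dots,I_r$ infinitely often". It is a *Rabin* condition if always $r=1$.
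- A *parity* condition assigns priorities to transitions, and a loop accepts if its least priority is even.
- A *co-Büchi* condition is a parity condition that only requires certain transitions to be taken finitely often.

We use the following property of parity conditions repeatedly.

**(U)** If two loops of a DPA share a state and have the same status, then their union is a loop with this status.

The *residual automaton* $\mathcal R$ of an ω-regular language $L$ has the languages $u^{-1}L$ as states, and an $a$-transition from $q$ to $a^{-1}q$. We call its transitions *edges*. An infinite path of $\mathcal R$ is *accepting* if its label belongs to its first state. Adding or removing a finite prefix does not change this status. Every deterministic automaton for $L$ maps onto $\mathcal R$, and its infinite paths have the same status as their *images*.

**Definition 1 (Fragment).** A *fragment* $\mathcal V$ is a class of ω-regular languages over arbitrary finite alphabets that contains $(ab)^\omega\subseteq\{a,b\}^\omega$ and is closed under union, complement, residuals, and inverse images under morphisms $\Gamma^+\to\Sigma^+$.

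These closure properties are among those of varieties of ω-languages [Wil93].

## 3 Local Languages

For an infinite path $\rho$ of $\mathcal R$, let $\mathrm{Inf}_k(\rho)$ be the set of paths of length $k$ that occur infinitely often in $\rho$.

**Definition 2 (Locality).** $L$ is *$k$-local* if the status of every infinite path $\rho$ of $\mathcal R$ is determined by $\mathrm{Inf}_k(\rho)$.

A $k$-local language is also $(k+1)$-local. The states $\langle\psi,\alpha\rangle$ of [KE12], taken up to language equivalence of $\psi$, correspond to the edges of $\mathcal R$.

*Example 3.* $E_2$ has a single residual and separates $(ab)^\omega$ from $(aabb)^\omega$, so it is not 1-local. The non-empty residuals of $E_3$ only record the position modulo 3. Put $B_i=x_iyz_i$. The paths of $(B_1B_1B_2B_2)^\omega$ and $(B_1B_1B_2B_2\,x_1yz_2)^\omega$ have the same $\mathrm{Inf}_2$, so $E_3$ is not 2-local.

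Let $\mathrm{LTL}_d$ consist of the Boolean combinations of formulae $\psi$ given by

$$\theta::=\mathbf X^ia\ \ (0\le i\le d)\mid\neg\theta\mid\theta\wedge\theta\mid\mathbf F\theta,\qquad \psi::=\theta\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi .$$

$\mathrm{LTL}_0$ contains the (F,G)-fragment and the positive (X,U)-fragment. $\mathrm{LTL}_1$ contains the GR(1) formulae [PPS06], and more generally all Boolean combinations of invariants and fairness conditions on two consecutive letters.

**Proposition 4.** *Every formula of $\mathrm{LTL}_d$ defines a $(d+1)$-local language.*

*Proof.* Let $L$ be the language, $k=d+1$, and $\mathrm{Inf}_k(\rho)=\mathrm{Inf}_k(\rho')=C$. Fix $g\in C$, with first state $q=u^{-1}L$. Let $Z$ be the set of labels of the infinite paths that begin with $g$, have all factors of length $k$ in $C$, and contain each member of $C$ infinitely often. Some suffixes of $\rho$ and $\rho'$ have labels $z,z'\in Z$. We show that $z\in q$ iff $z'\in q$.

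All suffixes of all words of $Z$ have the same factors of length $k$. By induction on $\theta$, its truth at a position of a word of $Z$ therefore depends only on the $k$ letters starting there, and $\mathbf F\theta$ has a single truth value on all these positions. The words of $Z$ share their first $k$ letters. A second induction thus shows that, at positions inside $u$, the truth of $\theta$ on $uw$ does not depend on $w\in Z$.

So for each position, the words $w\in Z$ for which $\theta$ holds there in $uw$ form an open subset of $Z$ in the prefix topology. The same is true of every $\psi$, whose operators take only unions and finite intersections.

Given finitely many open sets, there is a non-empty cylinder of $Z$ that each of them contains or misses: treat the sets in turn, and shrink the cylinder into a set whenever the two meet. On such a cylinder, membership of $uw$ in $L$ is constant. Take a word in the cylinder and cut it just before a late occurrence of $g$, obtaining a prefix $v$. Then $vz$ and $vz'$ lie in the cylinder, and $(uv)^{-1}L=q$. The claim follows. □

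## 4 Parity Condition

In this section $L$ is 2-local. A *turn* is a path $ef$ of length two in $\mathcal R$, regarded as an arc from the edge $e$ to the edge $f$. A *cycle* is a non-empty, strongly connected set of turns. The cycles are exactly the sets $\mathrm{Inf}_2(\rho)$, so each has a status.

We build a tree whose nodes $t$ carry sets $C_t$ of turns. The root carries all turns, and its children carry the maximal cycles. The children of any other node $t$ carry the maximal cycles inside $C_t$ whose status differs from that of $C_t$. We fix a cyclic order on the children of each node.

The root has priority 0. Its rejecting children have priority 1 and its accepting children priority 2. Every other node has the priority of its parent plus one.

Let $t_0,\dots,t_d=t$ be the path from the root to $t$, and let $e$ be an edge occurring in $C_t$. Define

$$\mathrm{view}(t,e)=(t;O_0,\dots,O_d),\qquad O_i=\{f\mid ef\in C_{t_i}\}.$$

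The set $O_0$ consists of all edges leaving one residual, and $O_0\supseteq\dots\supseteq O_d$. We count $(t_0;O_0)$ as a view for every residual, including the initial one. A view *extends* its truncations $(t_i;O_0,\dots,O_i)$. It is *maximal* if no other view extends it.

**Definition 5.** The states of the DPA $\mathcal P(L)$ are the maximal views. The initial state extends the root view of the residual $L$. In state $(t;O_0,\dots,O_d)$ and on letter $a$, let $f\in O_0$ be the edge labelled $a$, and let $i$ be the largest index with $f\in O_i$. The transition has *level* $i$ and the priority of $t_i$. Its target is chosen as follows.

- Suppose $f$ occurs in some child of $t_i$. Let $t'$ be the first such child after $t_{i+1}$ in the cyclic order, trying $t_{i+1}$ last. If $i=d$, take any such child. The target is a maximal view extending $\mathrm{view}(t',f)$.
- Otherwise the target is a maximal view extending $\mathrm{view}(t_i,f)$.

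All remaining choices are fixed arbitrarily.

*Example 6.* The formula $\mathbf{GF}(a\wedge\mathbf Xb)$ has one residual and four edges. The accepting cycle of all turns has one child, which omits the turns from a letter with $a$ to a letter with $b$. The four edges give only two views of this child, according to whether they contain $a$. So $\mathcal P(L)$ has two states.

**Theorem 7.** *If $L$ is 2-local, then $\mathcal P(L)$ is a DPA for $L$ with the least possible number of states. It can be computed in polynomial time from any DPA for $L$. From any LTL formula $\varphi$ for $L$ it can be computed in time $2^{O(|\varphi|)}m^{O(1)}$, where $m$ is its number of states.*

### 4.1 Correctness

**Proposition 8.** *$\mathcal P(L)$ recognizes $L$.*

*Proof.* The component $O_0$ follows the path $\rho$ of the input in $\mathcal R$. Put $C=\mathrm{Inf}_2(\rho)$, and let $i$ be the least level used infinitely often.

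From some time on all levels are at least $i$, so the node $t=t_i$ stays fixed. After each edge $e$ the state then extends $\mathrm{view}(t,e)$, and the next edge lies in $O_i$. Hence $C\subseteq C_t$.

Suppose $C\subseteq C_{t'}$ for a child $t'$ of $t$, and consider a time after which all turns are in $C$. Every edge read now occurs in $t'$. So the transitions of level $i$ advance through the children of $t$ and cannot skip $t'$, while transitions of higher level keep the child. Eventually the state extends $\mathrm{view}(t',e)$ for the edge $e$ just read. The next edge $f$ satisfies $ef\in C_{t'}$, so its transition has level above $i$, and the new state extends $\mathrm{view}(t',f)$. This persists forever, contradicting the choice of $i$.

Thus $C$ lies in no child of $t$. Consequently $t$ is not the root, and $C$ has the status of $C_t$. The least recurring priority is that of $t$, which is even exactly if $C_t$ is accepting. □

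### 4.2 Minimality

**Proposition 9.** *Every DPA $\mathcal D$ for $L$ has at least as many states as there are maximal views.*

*Proof.* The *turns* of a set of transitions of $\mathcal D$ are the images of its consecutive pairs. The turns of a loop form a cycle with the same status, because one run can use all these pairs infinitely often.

We choose sets $\Lambda_t$ of transitions, decreasing along the tree, such that:

1. the turns of $\Lambda_t$ are exactly $C_t$;
2. if $\tau\in\Lambda_t$ has image $e$ and $ef\in C_t$, then the transition that follows $\tau$ and has image $f$ is in $\Lambda_t$.

For the root take all transitions. For a child $t'$ of $t$, consider the graph whose vertices are the transitions of $\Lambda_t$ with image occurring in $C_{t'}$. Its arcs are the consecutive pairs with image in $C_{t'}$. Let $\Lambda_{t'}$ be a bottom strongly connected component (SCC) of this graph.

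Property 2 is inherited. Since $C_{t'}$ is strongly connected, the arcs of the component cover $C_{t'}$. A walk using all of them infinitely often shows that $\Lambda_{t'}$ is a loop with the status of $C_{t'}$. Its turns form a cycle of this status between $C_{t'}$ and $C_t$. Maximality of $C_{t'}$ gives property 1.

The loops of two siblings share no state. Otherwise their union is a loop inside $\Lambda_t$, whose turns form a cycle containing both siblings. If $t$ is the root, this contradicts their maximality directly. If not, it does so by (U).

To a maximal view $\mathrm{view}(t,e)$ with $t$ not the root, assign the target $r$ of a transition of $\Lambda_t$ with image $e$. To a maximal root view assign any state $r$ with the corresponding residual. By properties 1 and 2, each $O_i$ is the set of images of the transitions of $\Lambda_{t_i}$ leaving $r$.

Suppose two maximal views receive the same $r$. Since siblings are disjoint, their nodes lie on one branch. Then one view extends the other, so they are equal. □

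### 4.3 Computing the Automaton

We first obtain $\mathcal R$ and nondeterministic Büchi automata for $L$ and its complement. From a DPA this takes polynomial time by standard constructions.

From a formula we use the tableau whose states are maximal consistent sets of subformulae [VW94]. It has size $2^{O(|\varphi|)}$, and distinct states accept disjoint languages. After deleting the states with empty language, the subset construction therefore yields exactly $\mathcal R$, which has at most $m$ states.

To find the children of a cycle $C$, take the Büchi automaton $\mathcal B$ for the opposite status. Form the graph of pairs $(e,p)$ such that some word leads $\mathcal R$ to the source of $e$ and $\mathcal B$ to $p$. Draw an arc $(e,p)\to(f,p')$ if $ef\in C$ and $\mathcal B$ moves from $p$ to $p'$ on the letter of $e$.

Every non-trivial SCC containing an accepting state of $\mathcal B$ projects onto a subcycle of $C$ with the opposite status. Conversely, every such subcycle lies in one of these projections, as an accepting run of $\mathcal B$ on a corresponding word shows. So the children are the maximal projections.

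The loops $\Lambda_t$ of equal depth in a smallest DPA are disjoint, so the tree has at most $m$ nodes at each depth. Its height is at most one more than the number of turns. Hence the tree, the views and the transitions are computed in the stated time. This completes the proof of Theorem 7. □

## 5 Forbidden Languages

We now show that every failure of locality exposes $E_2$ or $E_3$. We begin with a closure property.

**Lemma 10.** *Let $\mathcal V$ be a fragment, and let $G$ be a finite graph whose edges are distinct letters of $\Sigma$. The set of infinite paths from a vertex $v_0$ belongs to $\mathcal V$. If $E_2\in\mathcal V$, so does the set of words with a suffix that is an infinite path of $G$.*

*Proof.* Add an isolated vertex to $G$. For $v\ne v_0$, let $h_v$ map an edge to $ab$, $a$, $b$ or $ba$ according to whether $v$ is neither of its ends, only its target, only its source, or both. Map all other letters to $aa$.

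For edges $e$ and $f$, the word $h_v(ef)$ alternates iff the target of $e$ and the source of $f$ agree on being $v$. So the two sets are $\bigcap_v h_v^{-1}((ab)^\omega)$ and $\bigcap_v h_v^{-1}(E_2)$. □

**Theorem 11.** *Let $\mathcal V$ be a fragment and $k\in\{1,2\}$. All languages of $\mathcal V$ are $k$-local if and only if $E_{k+1}\notin\mathcal V$.*

One direction is Example 3. For the other, let $L\in\mathcal V$ fail to be $k$-local. Take a DPA $\mathcal D$ for $L$ whose states store the last edge of $\mathcal R$.

For a loop $\Lambda$, let $W(\Lambda)$ be the set of images of its non-empty finite paths. Suppose an infinite path of $\mathcal D$ has recurring loop $\Lambda$ and image $\rho$. Since the last edge is stored, $\mathrm{Inf}_k(\rho)$ is the set of paths of length $k$ in $W(\Lambda)$.

The next lemma is a version of the synchronizing words of symbolic dynamics [LM95].

**Lemma 12.** *For every loop $\Lambda$ there is $s_\Lambda\in W(\Lambda)$ such that:*

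1. *every path in $\Lambda$ with image $s_\Lambda$ uses all transitions of $\Lambda$;*
2. *every loop $\Lambda'$ with $s_\Lambda\in W(\Lambda')$ satisfies $W(\Lambda)\subseteq W(\Lambda')$;*
3. *if $us_\Lambda$ and $s_\Lambda v$ are in $W(\Lambda)$, then so is $us_\Lambda v$.*

*Proof.* Each property survives extending the path on either side within $W(\Lambda)$, and any two members of $W(\Lambda)$ are factors of a third. So we may treat the properties separately.

For 1, start with any $s\in W(\Lambda)$ and go through the states of $\Lambda$. Whenever $s$ can be read inside $\Lambda$ from the current state, extend it so that this path covers $\Lambda$.

For 2, include a member of $W(\Lambda)\setminus W(\Lambda')$ for each of the finitely many loops $\Lambda'$ where this set is non-empty.

For 3, choose $s$ so that the paths in $\Lambda$ with image $s$ have as few end states as possible. If $us\in W(\Lambda)$, its set of end states is contained in that of $s$, and hence equal to it. □

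*Proof of Theorem 11.* Say that an infinite path *ends in* $W$ if some suffix has all its finite factors in $W$. A path that ends in $W(\Lambda)$ has a suffix that lifts into $\Lambda$, by König's lemma. Property 1 then gives:

**(a)** A path that ends in $W(\Lambda)$ and contains $s_\Lambda$ infinitely often has the status of $\Lambda$.

By assumption there is a set $C$ such that the loops whose images of length $k$ are exactly $C$ include loops of both statuses. For each status, choose such a loop with $W(\Lambda)$ maximal under inclusion. Let $\widehat W$ be the set of non-empty finite paths of $\mathcal R$ all of whose factors of length at most $k$ are factors of members of $C$. It contains both chosen sets.

The two sets cannot both equal $\widehat W$. Otherwise one path would end in both and contain both paths $s_\Lambda$ infinitely often, contradicting (a). So fix a chosen loop $\Lambda$ with $W:=W(\Lambda)\subsetneq\widehat W$, and put $s=s_\Lambda$.

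**(b)** Let $\rho$ have all its factors in $\widehat W$, contain $s$ infinitely often, and have the status of $\Lambda$. Then $\rho$ ends in $W$.

Indeed, lift $\rho$ to $\mathcal D$ and let $\Lambda'$ be its recurring loop. Property 2 gives $W\subseteq W(\Lambda')$, so $\mathrm{Inf}_k(\rho)=C$. Maximality then gives $W(\Lambda')=W$.

Take a shortest path in $\widehat W\setminus W$. It has length greater than $k$, and its proper factors lie in $W$.

*Case $k=1$.* Write this path as $uv$ with $u,v\in W$, and let $q$ be the residual between $u$ and $v$. Since $\Lambda$ is strongly connected, some $\alpha\in W$ begins with $v$, contains $s$ and ends with $u$. Then $\alpha\alpha\notin W$. Extend $\alpha$ to the image $\alpha\beta$ of a closed walk in $\Lambda$. The path $\beta$ is non-empty, and both $\alpha$ and $\beta$ lead from $q$ to $q$. All their products lie in $\widehat W$.

Let $h$ map $a$ and $b$ to the labels of $\alpha$ and $\beta$. Let $K$ be $h^{-1}(q)$ if $\Lambda$ is accepting, and its complement otherwise. Then $K\in\mathcal V$. By (a), $E_2\subseteq K$. By (b), no word of $K$ contains $aa$ infinitely often. Intersecting $K$ with its copy in which $a$ and $b$ are exchanged gives $E_2$.

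*Case $k=2$.* Write the path as $e\eta f$ with edges $e,f$ and non-empty $\eta$. Then $e\eta,\eta f\in W$. By strong connectivity there are non-empty paths $\xi_1,\xi_2,\zeta_1,\zeta_2$ such that

- $\xi_i\eta\zeta_is\in W$ and $\xi_i$ begins with $s$, for $i=1,2$;
- $\xi_1$ ends with $e$, and $\zeta_2$ begins with $f$.

By property 3, all products of $\xi_1\eta\zeta_1$ and $\xi_2\eta\zeta_2$ lie in $W$. Since $\eta$ is non-empty, all products of the four paths $\xi_i\eta\zeta_j$ lie in $\widehat W$. Moreover $\xi_1\eta\zeta_2\notin W$.

Let $q$ be the first state of $s$, let $h$ map $x_i,y,z_j$ to the labels of $\xi_i,\eta,\zeta_j$, and define $K$ as before. Put $S=(\{x_1,x_2\}y\{z_1,z_2\})^\omega$, which is in $\mathcal V$ by Lemma 10. By (a), $E_3\subseteq K$. By (b), no word of $K\cap S$ contains $x_1yz_2$ infinitely often. Intersecting $K\cap S$ with its copy in which the indices 1 and 2 are exchanged gives $E_3$. □

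## 6 Muller and Generalized Rabin Conditions

**Proposition 13.** *If $L$ is 1-local, then $\mathcal R$ is the unique smallest transition structure of a deterministic Muller automaton for $L$. A generalized Rabin condition for $L$ on $\mathcal R$ can be computed in polynomial time from a DPA.*

*Proof.* By definition $\mathcal R$ carries a Muller condition for $L$, and every deterministic automaton for $L$ maps onto it.

The status of a cycle depends only on its edges. By maximality and induction, each $C_t$ in the tree of Section 4 therefore contains all turns between its edges. A path is accepting iff, for some accepting node $t$, it eventually uses only edges of $C_t$, and for each child of $t$ it infinitely often uses an edge outside that child. This is a generalized Rabin condition. □

Beyond 1-local fragments even approximation is hard. We use the following result [KOWZ23]: for each $c\ge4$, it is NP-hard to distinguish $c$-colourable graphs from graphs that need at least $\binom c{\lfloor c/2\rfloor}$ colours.

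**Theorem 14.** *Let $\mathcal V$ be a fragment containing $E_2$, and let $\ell\ge2$. Given a DPA for a language of $\mathcal V$, it is NP-hard to distinguish the following cases:*

- *some deterministic Rabin automaton for the language has at most $\ell+2$ states;*
- *every deterministic Muller automaton for it has at least $2^{(\ell-1)/2}$ states.*

*The languages used are definable in $\mathrm{LTL}_1$.*

*Proof.* Let $G$ be an undirected graph. The letters are its vertices and a letter $r_{e,v}$ for each edge $e$ and each $v\in e$. Put

$$L_G=\bigcup_{e=\{u,v\}}\Sigma^*(u\,r_{e,u}+v\,r_{e,v})^\omega .$$

Each term describes the words that eventually follow a three-vertex graph $G_e$. So $L_G\in\mathcal V$ by Lemma 10, and $L_G$ is a union of FG-conditions on two consecutive letters.

A co-Büchi automaton for $L_G$ consists of the graphs $G_e$ in cyclic order. A letter that cannot be read in the current graph causes a rejecting move to the next graph. The move goes to the target of that letter there, if it has one, and to any vertex otherwise. If the word eventually follows $G_e$, a late entry into $G_e$ is at the correct vertex. So this automaton is correct.

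Suppose $G$ is properly coloured by strings $c(v)\in\{0,1\}^\ell$. For each edge $e$ choose a position $i(e)$ at which the colours of its ends differ. Take states $s_1,\dots,s_\ell,t_0,t_1$. The letter $r_{e,v}$ always leads to $s_{i(e)}$. The letter $v$ leads from $s_i$ to $t_{c(v)_i}$, and from $t_0$ and $t_1$ to $t_0$. For each $e$, four of these transitions form a copy of $G_e$ with centre $s_{i(e)}$. Accept if the run eventually stays in one such copy. This is a Rabin automaton for $L_G$.

Conversely, take a Muller automaton for $L_G$ with $m$ states. We claim that adjacent vertices $u,v$ induce different maps on its states. Suppose not, and write $r_u,r_v$ for the two other letters of their edge.

Choose a state $p$ in a bottom SCC for the action of the blocks $ur_u$ and $vr_v$. There are products $w,w'$ of these blocks such that $ur_uw$ and $vr_vw'$ both return to $p$. The word $ur_vw'$ also returns to $p$, and uses only transitions of these two walks. From $p$, the words

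$$(ur_uw\,vr_vw')^\omega\in L_G\qquad\text{and}\qquad(ur_uw\,vr_vw'\,ur_vw')^\omega\notin L_G$$

thus have the same recurring transitions. This is impossible, since $L_G$ is its own only residual.

So $G$ is $m^m$-colourable. Apply the cited result with $c=2^\ell$. In its second case $2^{m^2}\ge m^m\ge\binom c{c/2}\ge2^{c/2}$, which gives $m\ge2^{(\ell-1)/2}$. □

## 7 Parity Condition beyond Two Letters

**Theorem 15.** *Let $\mathcal V$ be a fragment containing $E_3$. Given a deterministic co-Büchi automaton for a language of $\mathcal V$ and a number $m$, it is NP-hard to decide whether an equivalent DPA with at most $m$ states exists. The languages used are definable in $\mathrm{LTL}_2$.*

We reduce from set splitting, which is NP-complete [Lov73]. Given a non-empty family $\mathcal T$ of subsets of $\{1,\dots,n\}$, can the numbers be coloured $A$ or $B$ so that every $T\in\mathcal T$ contains both colours?

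**The language.** Introduce the symbols

$$P'_A=\{\alpha\}\cup\{\alpha_T\mid T\in\mathcal T\},\qquad P_A=P'_A\cup\{a_1,\dots,a_n\},$$
$$P'_B=\{\beta\}\cup\{\beta_T\mid T\in\mathcal T\},\qquad P_B=P'_B\cup\{b_1,\dots,b_n\}.$$

We speak of the $A$-component and the $B$-component of a pair in $P_A\times P_B$. Define

$$\begin{aligned}
Z&=\{(a_i,b_i)\mid i\le n\}\ \cup\ \{(a_i,\beta_T),(\alpha_T,b_i)\mid i\notin T\}\ \cup\ (P'_A\times P'_B),\\
Y&=\{(a_i,b_i)\mid i\le n\}\ \cup\ (P_A\times\{\beta\})\ \cup\ (\{\alpha\}\times P'_B),\\
N^A_T&=\{\alpha,\alpha_T\},\qquad N^B_T=\{\beta,\beta_T\}\cup\{b_i\mid i\in T\}.
\end{aligned}$$

The *tags* are the sets $Y$, $X^A_T=N^A_T\times\{\beta\}$ and $X^B_T=\{\alpha\}\times N^B_T$. A *block* consists of three letters:

- an opening letter $(X,a,b)$, where $X$ is a tag and $(a,b)\in X$;
- a middle letter $(X,M)$ with the same tag, where $M=\{A,B\}$ if $X=Y$, and $M$ is $\{A\}$ or $\{B\}$ otherwise;
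- a closing letter $(a',b')\in Z$.

The block is *$A$-good* if $A\in M$ and $a=a'$. It is *$B$-good* if $B\in M$ and $b=b'$. Let $L$ consist of the infinite sequences of blocks in which almost all blocks are $A$-good or almost all are $B$-good. It is definable in $\mathrm{LTL}_2$. Below, $K$ ranges over $\{A,B\}$, and $\bar K$ is the other element.

We check that $L\in\mathcal V$. By Example 3 and Theorem 11, $E_2\in\mathcal V$. Lemma 10 then provides the set of sequences of blocks. Applied to a one-vertex graph, it also provides the condition that almost all middle letters have $K\in M$.

For $p\in P_K$, map an opening letter to $x_1$ if its $K$-component is $p$, and to $x_2$ otherwise. Map closing letters likewise to $z_1$ or $z_2$, and middle letters to $y$. The inverse images of $E_3$ for all $p\in P_K$ together say that the two $K$-components agree in almost all blocks. So $L$ is a Boolean combination of members of $\mathcal V$.

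**The automata.** The $K$-good blocks are read by a strongly connected partial automaton $\mathcal G_K$. It has a root, also called $K$, a state $(K,X,p)$ for each $K$-component $p$ of a pair in a tag $X$, and the states $p\in P_K$. An opening letter leads from the root to the state $(K,X,p)$ that it specifies. A middle letter $(X,M)$ with $K\in M$ leads on to $p$. A closing letter with $K$-component $p$ returns to the root.

Put $m=|\mathcal G_A|+|\mathcal G_B|+1$. A *completion* is a deterministic automaton that contains both $\mathcal G_K$, starts at a root, and has a sink entered exactly when the input ceases to be a prefix of a sequence of blocks. In addition, every block must lead from a root to a root. A completion is *switching* if every block that is $K$-good but not $\bar K$-good leads from $\bar K$ to $K$.

Make all transitions outside the $\mathcal G_K$ rejecting. A switching completion then recognizes $L$. Indeed, a run with finitely many rejecting transitions ends in one $\mathcal G_K$. Conversely, on a sequence of $K$-good blocks the run either stays in $\mathcal G_{\bar K}$, or reaches the root $K$ and stays in $\mathcal G_K$.

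There is always a switching completion with $m+2$ states. A middle letter that fails in $\mathcal G_{\bar K}$ leads to a new state $h_K$. Closing letters that are read in $h_K$, or that fail in $\mathcal G_{\bar K}$, lead to $K$. This automaton and $m$ are the output of the reduction.

**Lemma 16.** *$L$ has a DPA with at most $m$ states iff it has a switching completion with $m$ states.*

*Proof.* One direction was just shown. Let $\mathcal D$ be a DPA for $L$ with at most $m$ states. Take a bottom SCC in the product of $\mathcal D$ and $\mathcal G_K$, reachable from the initial state paired with the root. It pairs every state of $\mathcal G_K$ with some state of $\mathcal D$, and it projects onto an accepting loop $\Lambda_K$. This loop reads a block that is not $\bar K$-good. Hence:

**(c)** If an accepting loop contains $\Lambda_K$, then every block read inside it is $K$-good.

Otherwise a run covering that loop could repeat both offending blocks, and would accept a word outside $L$.

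By (U) and (c), the loops $\Lambda_A$ and $\Lambda_B$ share no state. Suppose a state of $\mathcal D$ is paired with distinct states $g,g'$ of $\mathcal G_K$. Its residual determines the position within a block and, after an opening letter, the tag. So $g$ and $g'$ differ only in their value $p$. Following a block up to $g$ and finishing it from $g'$ gives a block inside $\Lambda_K$ that is not $K$-good. This contradicts (c).

One further state of $\mathcal D$ has the empty residual. This accounts for $m$ states. So each state of $\mathcal G_K$ has exactly one partner, and $\mathcal D$ contains both $\mathcal G_K$. Comparing residuals shows that $\mathcal D$ is a completion.

Finally, suppose a block $u$ that is $K$-good but not $\bar K$-good leads from $\bar K$ back to $\bar K$. Its loop is accepting, since $u^\omega\in L$. By (U), so is its union with $\Lambda_{\bar K}$, contradicting (c). □

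**Lemma 17.** *A switching completion with $m$ states exists iff $\mathcal T$ can be split.*

*Proof.* In such a completion, the states that read closing letters are those of $P_A\cup P_B$. Write $s\cdot z\in\{A,B\}$ for the root reached from $s$ on $z\in Z$. This map satisfies the following conditions.

1. $a\cdot(a,b)=A$ and $b\cdot(a,b)=B$ for $(a,b)\in Z$.
2. Let $(a,b)\in Y$. Then $a\cdot(a',b)=B$ and $b\cdot(a,b')=A$ for all such letters of $Z$ with $a'\ne a$ and $b'\ne b$.
3. For all $T$ and $K$, some state $s$ satisfies $s\cdot z=K$ for every $z\in Z$ whose $K$-component is in $N^K_T$.

Condition 1 describes the $\mathcal G_K$. Condition 2 is the switching property for the tag $Y$. For condition 3, all opening letters with tag $X^K_T$ lead from $\bar K$ to the same state. Let $s$ be its successor under $(X^K_T,\{K\})$.

Conversely, any map satisfying 1–3 defines a switching completion with $m$ states. When $(X^K_T,\{K\})$ fails in $\mathcal G_{\bar K}$, move to the state $s$ of condition 3. When $(X^K_T,\{\bar K\})$ fails in $\mathcal G_K$, move to the unique $\bar K$-component of $X^K_T$.

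Suppose a map satisfies 1–3, and colour $i$ by $b_i\cdot(\alpha,\beta)$. Consider condition 3 for $K=B$.

- Every $s\in P_A$ is excluded by condition 1, using $(a_i,b_i)$ if $s=a_i$ with $i\in T$, using $(a_i,\beta_T)$ if $s=a_i$ with $i\notin T$, and using $(s,\beta)$ otherwise.
- Every $s\in P'_B$ is excluded by condition 2, using $(\alpha,s)\in Y$ and one of the letters $(\alpha,\beta)$, $(\alpha,\beta_T)$.
- Every $b_i$ with $i\notin T$ is excluded by condition 2, using the letter $(a_i,\beta_T)$.

Now consider $K=A$.

- Every $s\in P_A$ is excluded by condition 2, using $(s,\beta)\in Y$ and one of the letters $(\alpha,\beta)$, $(\alpha_T,\beta)$.
- Every $s\in P'_B$ is excluded by condition 1, using $(\alpha,s)$.
- Every $b_i$ with $i\notin T$ is excluded by condition 1, using $(\alpha_T,b_i)$.

In both cases $s=b_i$ for some $i\in T$. The letter $(\alpha,\beta)$ is among those tested, so $i$ has colour $K$. Thus $\mathcal T$ is split.

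Conversely, take a splitting colouring. Define $s\cdot z$ by condition 1 where it applies, and otherwise send $s\in P_K$ to $\bar K$. Make one exception: if $i$ has colour $B$, put $b_i\cdot z=B$ whenever the $A$-component of $z$ is not $a_i$.

Condition 2 holds because $(a_i,b_i)$ is the only pair of $Y$ containing $b_i$. For condition 3, take $s=b_i$ with $i\in T$ of colour $K$. If $K=B$, the only tested letter containing $a_i$ is $(a_i,b_i)$, which leads to $B$. If $K=A$, no tested letter contains $b_i$, so all of them lead to $A$. □

Lemmas 16 and 17 prove Theorem 15.

## 8 Complexity

We can now assemble the classification. In each problem the input is a DPA whose language belongs to the fragment, and the task is to find an equivalent deterministic automaton of the given type with the fewest states.

**Theorem 18 (Trichotomy).** *Every fragment $\mathcal V$ satisfies exactly one of the following.*

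1. *$E_2\notin\mathcal V$. Then all its languages are 1-local, and smallest parity, Muller and generalized Rabin automata are computable in polynomial time.*
2. *$E_2\in\mathcal V$ and $E_3\notin\mathcal V$. Then all its languages are 2-local, and smallest parity automata are computable in polynomial time. The Muller and generalized Rabin problems are NP-hard.*
3. *$E_3\in\mathcal V$. Then all three problems are NP-hard.*

*In cases 2 and 3, it is NP-hard even to approximate the least number of Muller or generalized Rabin states within any polynomial of the optimum.*

*Proof.* The cases are exclusive: $E_3$ is not 1-local, so $E_3\in\mathcal V$ implies $E_2\in\mathcal V$ by Theorem 11. That theorem also gives the locality claims. The algorithms are Theorem 7 and Proposition 13. Hardness is Theorems 14 and 15. For the last statement, choose $\ell$ large in Theorem 14. □

All three cases occur. The obligation properties, that is, the Boolean combinations of regular safety languages, form a fragment of the first kind. The least fragment containing $E_2$ consists of Boolean combinations of inverse images of $E_2$ and of residuals of $(ab)^\omega$. These are definable in $\mathrm{LTL}_1$, so this fragment is of the second kind by Proposition 4. The class of all ω-regular languages is of the third kind.

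For the syntactic hierarchy, Proposition 4 and the preceding results give the following.

**Corollary 19.** *Given a DPA, smallest generalized Rabin automata can be found in polynomial time for $\mathrm{LTL}_0$-definable languages, and the problem is NP-hard for $\mathrm{LTL}_1$-definable ones. Smallest DPA can be found in polynomial time for $\mathrm{LTL}_1$-definable languages, and the problem is NP-hard for $\mathrm{LTL}_2$-definable ones.*

## 9 Discussion on Extensions

The assumption $(ab)^\omega\in\mathcal V$ is used only for the second threshold, where it enforces the block structure. The Muller and generalized Rabin dichotomy holds for every class with the stated closure properties. We do not know whether the parity dichotomy does.

Our reductions use alphabets that grow with the input, and we have not classified fragments over a fixed alphabet. The closure assumptions also matter: the tractable positional classes of [CO24] are not closed under complement and lie outside the classification. Finally, we have not implemented the construction.

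## 10 Conclusions

Storing a few letters beside the remaining obligation was introduced in [KE12] as a means of obtaining correct automata. The number of letters needed also determines, for each fragment, whether optimal automata can be found efficiently, unless P = NP. One letter allows minimal generalized Rabin automata, two letters still allow minimal parity automata, and anything more makes both problems NP-hard. The tractable range includes the (F,G)-fragment and GR(1), for which a translation can return a provably smallest parity automaton for every formula.

## References

- [AE25] B. Abu Radi, R. Ehlers. Characterizing the polynomial-time minimizable ω-automata. arXiv:2504.20553, 2025.
- [AF18] D. Angluin, D. Fisman. Regular ω-languages with an informative right congruence. arXiv:1809.03108, 2018.
- [AK22] B. Abu Radi, O. Kupferman. Minimization and canonization of GFG transition-based automata. LMCS, 2022.
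- [Cas22] A. Casares. On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions. CSL 2022.
- [CCFL24] A. Casares, T. Colcombet, N. Fijalkow, K. Lehtinen. From Muller to parity and Rabin automata: optimal transformations preserving (history) determinism. TheoretiCS, 2024.
- [CIKMP25] A. Casares, O. Idir, D. Kuperberg, C. Mascle, A. Prakash. On the minimisation of deterministic and history-deterministic generalised (co)Büchi automata. CSL 2025.
- [CLW26] A. Casares, C. Löding, I. Walukiewicz. Layered automata: a canonical model for automata over infinite words. arXiv:2601.15940, 2026.
- [CO24] A. Casares, P. Ohlmann. Positional ω-regular languages. arXiv:2401.15384, 2024.
- [EKS18] J. Esparza, J. Křetínský, S. Sickert. One theorem to rule them all: a unified translation of LTL into ω-automata. LICS 2018.
- [KE12] J. Křetínský, J. Esparza. Deterministic automata for the (F,G)-fragment of LTL. CAV 2012. arXiv:1204.5057.
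- [KOWZ23] A. Krokhin, J. Opršal, M. Wrochna, S. Živný. Topology and adjunction in promise constraint satisfaction. SIAM J. Comput., 2023.
- [LM95] D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.
- [Löd01] C. Löding. Efficient minimization of deterministic weak ω-automata. Inf. Process. Lett., 2001.
- [Lov73] L. Lovász. Coverings and colorings of hypergraphs. Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing, 1973.
- [MS17] D. Müller, S. Sickert. LTL to deterministic Emerson-Lei automata. arXiv:1709.02102, 2017.
- [PPS06] N. Piterman, A. Pnueli, Y. Sa'ar. Synthesis of reactive(1) designs. VMCAI 2006.
- [Sch10] S. Schewe. Minimisation of deterministic parity and Büchi automata and relative minimisation of deterministic finite automata. arXiv:1007.1333, 2010.
- [VW94] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. Inf. Comput., 1994.
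- [Wil93] T. Wilke. An algebraic theory for regular languages of finite and infinite words. Int. J. Algebra Comput., 1993.
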